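\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[parfill]{parskip}
\usepackage{amsmath,amssymb,amsthm,mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Wtwo}{\mathcal W_2}
\newcommand{\ii}{\mathrm i}
\DeclareMathOperator{\law}{law}

\title{Short Proofs of the Error Bounds for the Reference and Greedy Algorithms in Multi-Marginal Optimal Transport}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Multi-marginal optimal transport (MOT) between $N$ discrete measures with squared Euclidean costs is NP-hard, but it can be approximated by solving $N-1$ two-marginal problems.
Von Lindheim proved upper and lower bounds on the relative error of two such methods, the reference and the greedy algorithm.
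In this paper, we give a shorter, self-contained proof of these bounds.
Both upper bounds for the greedy algorithm follow by telescoping one inequality with a free parameter, with no analysis of an optimal plan.
The lower bounds come from explicit planar examples on which the cost of the algorithms is computed exactly.
Along the way, the deterministic greedy bound drops from $(2N^2-5)/3$ to $N(N-1)/2$.
As a supplement, we show that the worst-case error of the greedy algorithm is of order $N$, and that its expected error for equal weights and a random order is at most $6$.
\end{abstract}

\section{Introduction}

Multi-marginal optimal transport (MOT) asks for the cheapest coupling of several probability measures.
For squared Euclidean costs, it goes back to \cite{GS98} and is equivalent to the Wasserstein barycenter problem, see \cite{AC11,ABM16}.
The problem is NP-hard in general \cite{AB22}, although it can be solved in polynomial time in fixed dimension \cite{AB21}.

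A natural way to approximate it is to attach the measures one at a time, matching each either to a fixed reference measure or to all of its predecessors.
For multi-dimensional assignment problems, these are the hub and the recursive heuristic analyzed in \cite{BCS94}; see \cite{D21} for an overview.
For weighted discrete measures, they were studied by von Lindheim \cite{vL22} as the \emph{reference} and the \emph{greedy algorithm}.
The follow-up \cite{vL23} treats barycenter versions of the reference method, and an iteration of the greedy type with independent samples appears in \cite{BFRT22} as stochastic gradient descent.

The main result of \cite{vL22} is the analysis of the relative error of both algorithms.
It consists of five statements, Theorems 3.4, 3.5 and 3.7--3.9 of that paper, and we prove all of them with the same or better constants.
The first already has a short proof, which we keep.
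The other four fill the appendix of \cite{vL22}, and we know of no other proofs of them.
We simplify them as follows.
\begin{itemize}
\item The deterministic greedy bound is proved in \cite{vL22} by coupling the computed plan to an optimal multi-marginal plan, decomposing both costs and splitting their quotient.
We dispense with this argument entirely.
The randomized bound rests on a different recursion in \cite[App.~A.3]{vL22}, which by itself has cubic growth for a fixed order.
We put a free parameter into that recursion, and one choice of it gives the deterministic bound in two lines.
\item The lower bound for the reference algorithm is obtained in \cite{vL22} on a torus and transferred to the plane by letting the number of atoms tend to infinity.
Two atoms per measure suffice, and no transfer is needed.
\item For the greedy lower bound, we keep the idea from \cite{vL22} of placing each new periodic measure about half a period away from the current mean.
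A closed formula replaces the adaptive construction, its sequence of perturbations and the inductive estimates of means and costs.
\end{itemize}

Section~\ref{sec:basics} fixes the notation and proves the elementary facts we need.
Section~\ref{sec:algorithms} contains the algorithms, the error bounds and the key lemma, and Section~\ref{sec:discussion} concludes.
The remaining proofs are in the appendix, in the same order as in \cite{vL22}.

\section{MOT, Barycenters and Pairwise Distances}\label{sec:basics}

Let $\mu^1,\dots,\mu^N$, $N\ge2$, be finitely supported probability measures on $\R^d$, and let $\lambda_1,\dots,\lambda_N>0$ sum to one.
We regard a plan $\gamma$ as the joint law of random vectors $X_i\sim\mu^i$.
We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $L^2$-norm of a random vector.
The symbol $\E$ is reserved for the random choices of an algorithm.
The MOT problem is to minimize
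\[
\Phi(\gamma)\coloneqq\sum_{i<j}\lambda_i\lambda_j\|X_i-X_j\|^2 ,
\]
and $\hat\pi$ denotes a minimizer.
The Wasserstein distance $W_{ij}\coloneqq\Wtwo(\mu^i,\mu^j)$ is the least value of $\|X-Y\|$ over all $X\sim\mu^i$, $Y\sim\mu^j$.
For $r=1,\dots,N$, set
\begin{align*}
\Lambda_r&\coloneqq\sum_{i\le r}\lambda_i, &
S_r&\coloneqq\sum_{i<j\le r}\lambda_i\lambda_j\|X_i-X_j\|^2,\\
M_r&\coloneqq\frac1{\Lambda_r}\sum_{i\le r}\lambda_iX_i, &
D_r&\coloneqq\sum_{i<r}\lambda_i\lambda_rW_{ir}^2 .
\end{align*}
Then $S_1=0$ and $S_N=\Phi(\gamma)$.
Since $W_{ij}\le\|X_i-X_j\|$ for every plan,
\begin{equation}\label{eq:pairwise}
D\coloneqq\sum_{r=2}^ND_r\le\Phi(\hat\pi).
\end{equation}
We need the classical variance decomposition.

\begin{lemma}\label{lem:var}
For every square-integrable random vector $Y$ on the same probability space as the $X_i$,
\[
\sum_{i\le r}\lambda_i\|X_i-Y\|^2=\Lambda_r\|M_r-Y\|^2+\frac{S_r}{\Lambda_r}.
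\]
\end{lemma}
\begin{proof}
Subtracting $Y$ from every $X_i$, we may assume $Y=0$.
Expanding the squares in $S_r$ gives $S_r=\Lambda_r\sum_{i\le r}\lambda_i\|X_i\|^2-\Lambda_r^2\|M_r\|^2$.
\end{proof}

For $r=N$, the lemma yields
\begin{equation}\label{eq:center}
\Phi(\gamma)\le\sum_{i=1}^N\lambda_i\|X_i-Y\|^2,\qquad\text{with equality for }Y=M_N.
\end{equation}
Applied to the first $r-1$ vectors and $Y=X_r$, it yields
\begin{equation}\label{eq:update}
S_r=\Big(1+\frac{\lambda_r}{\Lambda_{r-1}}\Big)S_{r-1}+\lambda_r\Lambda_{r-1}\|M_{r-1}-X_r\|^2,\qquad r\ge2.
\end{equation}

We also use the standard \emph{gluing} construction.
If $Z$ is one of several random vectors already defined, we can adjoin a vector $Y\sim\mu^r$ with $\|Z-Y\|=\Wtwo(\law Z,\mu^r)$.
Indeed, draw $Y$ from the conditional distribution, given $Z$, of an optimal two-marginal plan.

Although we do not need it below, this explains the link to the barycenter functional $\Psi(\nu)\coloneqq\sum_i\lambda_i\Wtwo^2(\mu^i,\nu)$.
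By \eqref{eq:center}, we have $\Psi(\law M_N)\le\Phi(\gamma)$, and gluing all $X_i$ to some $Y\sim\nu$ shows $\Phi(\hat\pi)\le\Psi(\nu)$.
Hence every upper bound on the relative error of a plan also holds for the approximate barycenter $\law M_N$.

\section{Error Bounds for MOT Approximation}\label{sec:algorithms}

Both algorithms start with $X_1\sim\mu^1$.
In step $r=2,\dots,N$, they keep the joint law of $X_1,\dots,X_{r-1}$ and adjoin a vector $X_r\sim\mu^r$ that minimizes
\begin{align*}
\text{Algorithm 1 (reference):}&\qquad\|X_1-X_r\|,\\
\text{Algorithm 2 (greedy):}&\qquad\|M_{r-1}-X_r\|.
\end{align*}
The output $\tilde\pi$ is the law of $(X_1,\dots,X_N)$.
This is the iteration \cite[(3.1)]{vL22}.
All five theorems below hold for any choice of minimizers, in particular for the sparse choices implemented in \cite{vL22}.

\subsection{Algorithm 1 -- Reference Algorithm}

We begin with \cite[Thm.~3.4]{vL22}.
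The proof is the one given there, in the present notation.

\begin{theorem}\label{thm:ref-upper}
Algorithm~1 satisfies $\Phi(\tilde\pi)\le\Phi(\hat\pi)/\lambda_1$, which is at most $N\Phi(\hat\pi)$ if $\lambda_1$ is the largest weight.
If $\mu^k$ serves as the reference with probability $\lambda_k$, then $\E[\Phi(\tilde\pi)]\le2\Phi(\hat\pi)$.
\end{theorem}
\begin{proof}
With reference $\mu^k$, gluing shows that $\|X_i-X_k\|=W_{ik}$ for all $i$.
Thus \eqref{eq:center} with $Y=X_k$ gives $\Phi(\tilde\pi)\le\sum_i\lambda_iW_{ik}^2\eqqcolon C_k$.
Now $\lambda_1C_1\le D$ and $\sum_k\lambda_kC_k=2D$, and \eqref{eq:pairwise} applies.
\end{proof}

The next theorem gives \cite[Thm.~3.5]{vL22}, which says that these bounds are essentially sharp.

\begin{theorem}\label{thm:ref-lower}
Let $N\ge2$, $\lambda\equiv1/N$ and $\varepsilon>0$.
There are measures on $\R^2$ with two atoms each for which Algorithm~1 gives
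\[
\frac{\Phi(\tilde\pi)}{\Phi(\hat\pi)}\ge
\begin{cases}
N-\varepsilon,&N\text{ odd},\\
N-\frac1{N-1}-\varepsilon,&N\text{ even}.
\end{cases}
\]
With a random reference, $\E[\Phi(\tilde\pi)]/\Phi(\hat\pi)\to2$ as $N\to\infty$ along such examples.
\end{theorem}

It is proved in Appendix~\ref{app:ref-lower}.

\subsection{Algorithm 2 -- Greedy Algorithm}

Both upper bounds come from the following lemma.
Its case $t=1$ is the recursion used for the random order in \cite[App.~A.3]{vL22}.

\begin{lemma}\label{lem:step}
For $r=2,\dots,N$ and every $t>0$, Algorithm~2 satisfies
\[
S_r\le\Big(1+(2+t)\frac{\lambda_r}{\Lambda_{r-1}}\Big)S_{r-1}+\Big(1+\frac1t\Big)D_r .
\]
\end{lemma}
\begin{proof}
For $i<r$, glue a vector $Y\sim\mu^r$ to $X_i$.
As $Y$ is admissible in step $r$,
\[
\|M_{r-1}-X_r\|\le\|M_{r-1}-Y\|\le\|M_{r-1}-X_i\|+W_{ir}.
\]
Square this using $(a+b)^2\le(1+t)a^2+(1+1/t)b^2$, multiply by $\lambda_i\lambda_r$ and sum over $i<r$.
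By Lemma~\ref{lem:var}, the result is
\[
\lambda_r\Lambda_{r-1}\|M_{r-1}-X_r\|^2\le(1+t)\frac{\lambda_r}{\Lambda_{r-1}}S_{r-1}+\Big(1+\frac1t\Big)D_r .
\]
Insert this into \eqref{eq:update}.
\end{proof}

The following three theorems contain \cite[Thms.~3.7, 3.8 and 3.9]{vL22}, respectively.

\begin{theorem}\label{thm:greedy-upper}
If $\lambda_1\ge\dots\ge\lambda_N$, then Algorithm~2 satisfies
\[
\Phi(\tilde\pi)\le\binom N2\Phi(\hat\pi)\le\frac{2N^2-5}3\,\Phi(\hat\pi).
\]
\end{theorem}

\begin{theorem}\label{thm:greedy-lower}
Let $N\ge2$, $\lambda\equiv1/N$ and $H_N\coloneqq\sum_{r=1}^N1/r$.
There are measures on $\R^2$ for which Algorithm~2 gives
\[
\frac{\Phi(\tilde\pi)}{\Phi(\hat\pi)}\ge\frac{N-H_N}{\pi^2/6}>\frac{N-H_N}{\pi^2/6+1}>\frac N4-\frac13 .
\]
\end{theorem}

\begin{theorem}\label{thm:greedy-rand}
If $\lambda\equiv1/N$ and Algorithm~2 receives the measures in uniformly random order, then
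\[
\E[\Phi(\tilde\pi)]\le\frac1{12}\Big(11N-4-\frac6{N-1}\Big)\Phi(\hat\pi).
\]
\end{theorem}

They are proved in Appendices~\ref{app:greedy-upper}--\ref{app:greedy-lower}.

\subsection{Order of Growth in $N$}

It was conjectured in \cite{vL22} that the two upper bounds for the greedy algorithm can be improved.
The following supplement gives their correct orders.
None of the theorems above depends on it.

\begin{proposition}\label{prop:orders}
\begin{enumerate}
\item[(i)] For arbitrary weights, Algorithm~2 satisfies $\Phi(\tilde\pi)\le(9e/\lambda_1)\,\Phi(\hat\pi)$.
The factor is less than $25N$ if $\lambda_1$ is the largest weight.
\item[(ii)] In the setting of Theorem~\ref{thm:greedy-rand}, suppose that the minimizer chosen in each step does not depend on the order of the measures still to come.
Then $\E[\Phi(\tilde\pi)]\le6\,\Phi(\hat\pi)$.
\end{enumerate}
\end{proposition}

It is proved in Appendix~\ref{app:orders}.

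\section{Discussion}\label{sec:discussion}

The only property of the optimal plan needed for the upper bounds of \cite{vL22} is the pairwise estimate \eqref{eq:pairwise}.
For the greedy algorithm, the rest is one triangle inequality per step, squared with a parameter that may vary from step to step.
By Theorem~\ref{thm:greedy-lower} and Proposition~\ref{prop:orders}, its worst-case relative error is of order $N$ for decreasing weights, and bounded in expectation for equal weights and a random order.
We have not determined the best constant in either case.

\appendix
\section{Proofs}

\subsection{Reference Algorithm -- Lower Bound}\label{app:ref-lower}

We place a nearly Dirac reference between two-point measures, in the spirit of the sharpness examples for the barycenter algorithms in \cite{vL23}.
The second coordinate serves only to force the wrong couplings.

\begin{proof}[Proof of Theorem~\ref{thm:ref-lower}]
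Let $\xi$ be a uniform random sign, let $\eta>0$, and set
\[
x_1\coloneqq(0,\eta),\qquad x_i\coloneqq((-1)^i,\eta)\quad(i\ge2),\qquad\mu^i\coloneqq\law(\xi x_i).
\]
Since $\langle x_1,x_i\rangle>0$, the point $x_1$ is strictly closer to $x_i$ than to $-x_i$.
Starting from $X_1=\xi x_1$, the algorithm must therefore return $X_i=\xi x_i$.
By \eqref{eq:center}, its cost is the variance of the $N$ numbers $0,1,-1,1,\dots$, namely
\[
\Phi(\tilde\pi)=\frac{N-1}N-\frac\kappa{N^2},
\]
where $\kappa=0$ for odd $N$ and $\kappa=1$ for even $N$.

The vectors $(-1)^i\xi x_i$ form another plan.
The points $(-1)^ix_i$ have first coordinates $0,1,\dots,1$ and second coordinates $\pm\eta$, so this plan costs at most $(N-1)/N^2+\eta^2$.
As $\mu^1\ne\mu^2$, we have $\Phi(\hat\pi)>0$, and
\[
\frac{\Phi(\tilde\pi)}{\Phi(\hat\pi)}\ge\frac{N(N-1)-\kappa}{N-1+N^2\eta^2}\xrightarrow{\ \eta\to0\ }N-\frac\kappa{N-1}.
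\]
For the last claim, choose $\eta$ so that this ratio is at least $N-2$.
Every other reference gives a ratio of at least $1$.
Hence the expected ratio is at least $2-3/N$, and it is at most $2$ by Theorem~\ref{thm:ref-upper}.
\end{proof}

\subsection{Greedy Algorithm -- Upper Bound}\label{app:greedy-upper}

\begin{proof}[Proof of Theorem~\ref{thm:greedy-upper}]
The ordering of the weights gives $\lambda_r/\Lambda_{r-1}\le1/(r-1)$.
For $r\ge3$, Lemma~\ref{lem:step} with $t=2/(r-2)$ therefore yields
\[
S_r\le\frac r{r-2}S_{r-1}+\frac r2D_r,
\qquad\text{that is,}\qquad
\frac{S_r}{\binom r2}\le\frac{S_{r-1}}{\binom{r-1}2}+\frac{D_r}{r-1}.
\]
The first two measures are coupled optimally, so $S_2=D_2$.
Summing over $r$ and using \eqref{eq:pairwise}, we get
\[
\Phi(\tilde\pi)\le\binom N2\sum_{r=2}^N\frac{D_r}{r-1}\le\binom N2\Phi(\hat\pi).
\]
Finally, $\frac13(2N^2-5)-\binom N2=\frac16(N-2)(N+5)\ge0$.
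\end{proof}

\subsection{Randomized Greedy Algorithm -- Upper Bound}\label{app:greedy-rand}

\begin{proof}[Proof of Theorem~\ref{thm:greedy-rand}]
Form $S_r$ and $D_r$ in the random order.
The sum $D$ does not depend on the order; put $a\coloneqq D/\binom N2$.
Any two positions hold a uniformly random pair of measures, so $\E[D_r]=(r-1)a$ and $\E[S_2]=a$.
Lemma~\ref{lem:step} with $t=1$ gives
\[
\E[S_r]\le\frac{r+2}{r-1}\,\E[S_{r-1}]+2(r-1)a .
\]
Since $2(r-1)+r(2r+1)=(r+2)(2r-1)$, this says that
\[
\frac{\E[S_r]+r(2r+1)a}{r(r+1)(r+2)}
\]
is nonincreasing in $r$.
Its value at $r=2$ is $11a/24$.
Hence
\[
\E[S_N]\le\frac{N(11N^2-15N-2)}{24}\,a=\frac1{12}\Big(11N-4-\frac6{N-1}\Big)D,
\]
and \eqref{eq:pairwise} applies.
\end{proof}

\subsection{Greedy Algorithm -- Lower Bound}\label{app:greedy-lower}

We use numbers $y_r$ that are close to $\pm1$ and lie at distance exactly $1$ from the mean of their predecessors.
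A rotational symmetry then identifies $+1$ with $-1$.

\begin{proof}[Proof of Theorem~\ref{thm:greedy-lower}]
Define
\[
m_r\coloneqq\sum_{k>r}\frac{(-1)^{k+1}}k\quad(r\ge0),\qquad y_r\coloneqq m_{r-1}+(-1)^r\quad(r\ge1).
\]
Then $rm_r=(r-1)m_{r-1}+y_r$, so $m_r$ is the mean of $y_1,\dots,y_r$ for $r\ge1$.
The alternating series estimate gives $|m_{r-1}|<1/r$, and in particular $y_r\ne0$.

Identify $\R^2$ with $\mathbb C$.
For $K\ge3$, let $U$ be uniformly distributed on the $K$-th roots of unity, and set
\[
R\coloneqq\frac1{\sin(\pi/K)},\qquad z_r\coloneqq R+\ii y_r,\qquad\mu^r\coloneqq\law(z_rU).
\]
The atoms of $\mu^r$ are the vertices of a regular $K$-gon with side length $2|z_r|/R>2$.

\emph{The greedy plan.}
If $X_j=z_jU$ for all $j<r$, then $M_{r-1}=(R+\ii m_{r-1})U$ has distance $1$ from $z_rU$, and hence distance greater than $1$ from all other atoms of $\mu^r$.
Thus the algorithm must take $X_r=z_rU$ in every step.
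Dividing \eqref{eq:update} by $\Lambda_r$ gives $S_r/\Lambda_r=S_{r-1}/\Lambda_{r-1}+(1-1/r)/N$, so
\[
N\Phi(\tilde\pi)=N-H_N .
\]
In particular, $\Phi(\hat\pi)>0$ by Theorem~\ref{thm:greedy-upper}.

\emph{A better plan.}
Let $b\coloneqq1/\cos(\pi/K)$.
The conjugate points $R\pm\ii b$ have arguments $\pm\pi/K$.
Hence there are $K$-th roots of unity $\omega_r$ with $\omega_r(R+\ii(-1)^rb)=R+\ii b$.
Apply \eqref{eq:center} to the vectors $\omega_rz_rU\sim\mu^r$ and $Y=(R+\ii b)U$ to get
\[
N\Phi(\hat\pi)\le\sum_{r=1}^N\big(y_r-(-1)^rb\big)^2\xrightarrow{\ K\to\infty\ }\sum_{r=1}^Nm_{r-1}^2<\frac{\pi^2}6 .
\]
For large $K$, this proves the first inequality of the theorem.
The last one follows from $H_N\le\frac32+\frac{N-2}3$ and $\frac{\pi^2}6+1<\frac83$.
\end{proof}

\section{Proof of the Supplement}\label{app:orders}

Part (i) of Proposition~\ref{prop:orders} comes from a third choice of the parameter in Lemma~\ref{lem:step}.

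\begin{proof}[Proof of Proposition~\ref{prop:orders}(i)]
Put $v_r\coloneqq S_r/\Lambda_r^2$.
For $u=\lambda_r/\Lambda_{r-1}$, we have $\Lambda_r=(1+u)\Lambda_{r-1}$ and $1+(2+t)u\le(1+u)^2(1+t\lambda_r/\Lambda_r)$.
Thus Lemma~\ref{lem:step} gives
\[
v_r\le\Big(1+t_r\frac{\lambda_r}{\Lambda_r}\Big)v_{r-1}+\Big(1+\frac1{t_r}\Big)\frac{D_r}{\Lambda_r^2},
\qquad t_r\coloneqq\frac12\sqrt{\frac{\lambda_1}{\Lambda_r}} .
\]
Here $1+1/t_r\le3\sqrt{\Lambda_r/\lambda_1}$ and $\sum_{r\ge2}t_r\lambda_r/\Lambda_r\le\frac12\sqrt{\lambda_1}\int_{\lambda_1}^\infty x^{-3/2}\,\mathrm dx=1$.
Iterating from $v_1=0$ and using $1+x\le e^x$, we obtain
\[
\Phi(\tilde\pi)=v_N\le\frac{3e}{\sqrt{\lambda_1}}\sum_{r=2}^N\frac{D_r}{\Lambda_r^{3/2}} .
\]
Let hats mark the quantities of an optimal plan.
Lemma~\ref{lem:var} with $Y=\hat M_N$ and \eqref{eq:center} show $\sum_{k\le r}D_k\le\hat S_r\le\Lambda_r\Phi(\hat\pi)$.
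Therefore
\[
\sum_{r=2}^N\frac{D_r}{\Lambda_r^{3/2}}
=\frac32\int_{\lambda_1}^\infty x^{-5/2}\sum_{r:\,\Lambda_r\le x}D_r\,\mathrm dx
\le\frac32\,\Phi(\hat\pi)\int_{\lambda_1}^\infty x^{-3/2}\,\mathrm dx
=\frac{3\,\Phi(\hat\pi)}{\sqrt{\lambda_1}} .\qedhere
\]
\end{proof}

For part (ii), we adapt the descent estimate of \cite[Prop.~3.2]{BFRT22} from independent samples to sampling without replacement.

\begin{proof}[Proof of Proposition~\ref{prop:orders}(ii)]
Let $\sigma$ be the random order, and set
\[
V_r\coloneqq\frac{NS_r}{\Lambda_r},\qquad T_r\coloneqq\sum_{j>r}\Wtwo^2\big(\law M_r,\mu^{\sigma(j)}\big).
\]
We claim that $\E[V_r+(1+2/r)T_r]$ is nonincreasing in $r$.

Fix $r\ge2$ and write $\E'$ for the expectation conditional on $\sigma(1),\dots,\sigma(r-1)$.
For each of the $n=N-r+1$ remaining indices $j$, let $M_{r-1}+A_j\sim\mu^j$ be the vector that the algorithm would choose if $\sigma(r)=j$.
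Realize these vectors on one space, conditionally independent given $X_1,\dots,X_{r-1}$.
By gluing, each is optimally coupled to $M_{r-1}$, so $\sum_j\|A_j\|^2=T_{r-1}$.
If $\sigma(r)=k$, then $M_r=M_{r-1}+A_k/r$.
Together with \eqref{eq:update}, this gives
\[
V_r-V_{r-1}=\Big(1-\frac1r\Big)\|A_k\|^2,\qquad T_r\le\sum_{j\ne k}\Big\|A_j-\frac{A_k}r\Big\|^2 .
\]
Average over $k$ and use $\sum_k\sum_{j\ne k}\langle A_j,A_k\rangle=\|\sum_jA_j\|^2-T_{r-1}\ge-T_{r-1}$ to get
\[
\E'\Big[V_r-V_{r-1}+\Big(1+\frac2r\Big)T_r\Big]
\le\frac{T_{r-1}}n\Big[(n-1)\Big(1+\frac2r\Big)\Big(1+\frac1{r^2}\Big)+\Big(1+\frac1r+\frac4{r^2}\Big)\Big].
\]
For $r\ge2$, both $(1+\frac2r)(1+\frac1{r^2})$ and $1+\frac1r+\frac4{r^2}$ are at most $1+\frac2r+\frac2{r^2}+\frac2{r^3}+\dots=1+\frac2{r-1}$.
This proves the claim.
Since $V_1=T_N=0$, we conclude that
\[
N\,\E[\Phi(\tilde\pi)]=\E[V_N]\le3\,\E[T_1]=6ND\le6N\,\Phi(\hat\pi).\qedhere
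\]
\end{proof}

\end{document}
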